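# A Tight Logarithmic Bound on the Sample Cost of Separately Trained Class Models in Bayes' Decision Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—A generative classifier estimates one model per class, each from the samples of that class alone, and inserts the models into Bayes' decision rule. We determine how many training samples this can waste in the worst case. Let the densities of two equally likely classes range independently over a family whose pointwise supremum has integral at most $B$. No convexity, smoothness or parametric form is assumed. If any classifier comes within $\varepsilon$ of the Bayes accuracy for all such pairs, in expectation and with $n$ samples per class, then $O(n\log(B/\varepsilon))$ samples suffice to estimate every member of the family within expected variational distance $9\varepsilon$. Separately trained models then have accuracy mismatch at most $9\varepsilon$, for any number of classes with known priors. The bound is tight. For small $\varepsilon$, $n\ge1/\varepsilon$, $B\ge2$ and large $B/\varepsilon$, there is a family on which every rule that compares separately trained scores needs $\Omega(n\log(B/\varepsilon))$ samples to reach this accuracy. For binary observations of length $d$ and fixed small $\varepsilon$, the largest possible advantage of joint over separate training is thus of order $d$. The results concern sample size, not computation.**

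## I. Introduction

Bayes' decision rule needs the true distributions, and a practical classifier replaces them by trained models. Schlüter et al. [1] bounded the resulting loss of accuracy by the $f$-divergence between truth and model, and showed their bound to be tight. Such a bound says that a good model gives a good classifier. It does not say whether estimating a good model is an economical way to obtain a classifier. Vapnik [5] argued that it is not, since density estimation is a more general problem than classification. The question underlies the long comparison of generative and discriminative training [6].

We answer it, in the minimax sense, for models in which each class-conditional density is an unknown member of a given family. The answer depends on one number, the integral $B$ of the pointwise supremum of the family. Its logarithm is the minimax coding regret for a single observation [18], and $B$ never exceeds the size of a finite observation alphabet. At accuracy $\varepsilon$, and up to a constant factor in that accuracy:

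- Training each class separately costs at most a factor $O(\log(B/\varepsilon))$ in samples, compared with the best training method of any kind.
- For some families this factor is unavoidable, whatever the separately trained scores are.

Sec. II fixes the setting and reviews earlier bounds. Sec. III proves the upper bound and Sec. IV its tightness. Sec. V treats particular families, including the case that the true densities lie outside the family.

## II. Existing Bounds

Let $\mathcal X$ be a countably generated observation space with a $\sigma$-finite measure $dx$. Logarithms are natural, and $\|\cdot\|$ is the $L_1$ norm. For a true joint density $pr(x,c)$, the Bayes rule is $c_{pr}(x)=\arg\max_c pr(x,c)$. The *accuracy mismatch* of another rule $\hat c$ is

$$\Delta=\int \big(pr(x,c_{pr}(x))-pr(x,\hat c(x))\big)\,dx .$$

For the model-based rule $\hat c(x)=\arg\max_c q(x,c)$, it is shown in [1] that

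$$\int\sum_c q(x,c)\,f\Big(\frac{pr(x,c)}{q(x,c)}\Big)dx\ \ge\ \tfrac12\big(f(1+\Delta)+f(1-\Delta)\big)$$

for every convex $f$ with $f(1)=0$. Refinements for small Bayes error are given in [3], [4]. We need only the case of the variational distance [1], [2]:

$$\Delta\le\sum_c\|pr(\cdot,c)-q(\cdot,c)\|. \tag{1}$$

This also holds for unnormalized $q$. Indeed, adding the nonnegative term $q(x,\hat c(x))-q(x,c_{pr}(x))$ to the integrand of $\Delta$ gives at most $\sum_c|pr(x,c)-q(x,c)|$.

Now let $\mathcal P$ be a family of probability densities on $\mathcal X$. Take two classes with priors $1/2$ and densities $p_1,p_2\in\mathcal P$. Let $S_c$ consist of $n$ independent samples from $p_c$. The best guarantee available to any training method is

$$\Delta_n:=\inf_{\hat c}\ \sup_{p_1,p_2\in\mathcal P}\mathbb E\,\Delta ,$$

where $\hat c(x;S_1,S_2)$ ranges over all measurable, possibly randomized rules.

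Following Goldberg [7], we call a rule *class-wise* if it has the form

$$\hat c(x)=\arg\max_c\ q_c(x;S_c). \tag{2}$$

The scores $q_c$ may be arbitrary real-valued measurable functions. They may share a random seed, and ties are broken in a fixed order. Form (2) covers maximum likelihood, Bayesian and nonparametric class models with any smoothing or scaling. It excludes discriminative training, and parameters estimated jointly from several classes.

By (1), density estimation is sufficient for classification. Converses are known for particular models. Marron [9] treated smooth densities. Yang [10] showed that classification and estimation of the class posterior have the same minimax rate under a sufficient condition, which holds for Besov, Lipschitz and bounded-variation classes. Gerber et al. [11] studied the learning of separating sets for discrete, smooth and Gaussian models.

In the other direction, Long, Servedio and Simon [8] constructed a problem that a discriminative learner solves with polynomially many samples and no class-wise learner does. In their problem the two class distributions are coupled. Theorem 1 below shows that no superpolynomial gap exists on $\{0,1\}^d$ when the two densities range independently over one family.

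Boosting can turn distinguishers into a density estimate [12], but it does not give Theorem 1. Its usual analysis takes order $\varepsilon^{-2}\log B$ rounds. It must also distinguish the truth from intermediate hypotheses, which in general lie outside $\mathcal P$.

## III. Upper Bound for Arbitrary Families

We allow the envelope of the family to miss a little probability. Say that $\mathcal P$ has a *$(B,\tau)$-envelope*, with $B\ge1$ and $\tau\ge0$, if some function $G\ge0$ satisfies

$$\int G\,dx\le B,\qquad \int (p-G)_+\,dx\le\tau\quad\text{for all }p\in\mathcal P .$$

An *estimator* is a measurable function $q(x;S)\ge0$ with $\int q(x;S)\,dx\le1$.

**Theorem 1:** Let $\mathcal P$ have a $(B,\tau)$-envelope, let $n,T\ge1$ be integers, and let $0<\lambda<1$. Then there is an estimator from $N=Tn$ samples with

$$\sup_{p\in\mathcal P}\mathbb E\|q-p\|\ \le\ \frac{4\Delta_n}{\lambda}+\sqrt B\,\big(\lambda(2-\lambda)\big)^{T/4}+2\tau . \tag{3}$$

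Consider any finite number of classes with known priors $pr(c)$, densities in $\mathcal P$, and $N$ samples each. The class-wise rule $\arg\max_c pr(c)\,q(x;S_c)$ has expected accuracy mismatch at most the right side of (3).

In particular, if $\Delta_n\le\varepsilon<1$, both quantities are at most $9\varepsilon+2\tau$ for

$$N=n\,\lceil 14\log(B/\varepsilon)\rceil . \tag{4}$$

*Note:* The estimate need not belong to $\mathcal P$. Replacing it by a nearly closest member of a countable dense subset of $\mathcal P$ at most doubles the bound, up to an arbitrarily small additive term.

*Proof:* The statement on classification follows from (3) and (1). Statement (4) is the case $\lambda=1/2$, because $(3/4)^{14/4}<1/e$. It remains to prove (3).

We first pass to a prior on $\mathcal P$. From its posterior we build a hard classification problem, and we split the accuracy mismatch over the level sets of the densities. At each level, a block of $n$ further samples either contributes to the mismatch or contracts the posterior uncertainty by a constant factor. Summing over $T$ blocks gives (3).

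Averaging over the amount of revealed data is in the spirit of Montanari's pinning argument [13]. The square-root potential is the one that Kearns and Mansour [14] used for decision trees.

### A. Reduction to Finite Priors

Write $R$ for the right side of (3). It suffices to find, for every finitely supported prior on $\mathcal P$, an estimator with average risk at most $R$.

To see this, first take a finite subfamily and $\delta>0$. The estimators form a convex set and the risk is convex in the estimator. So the vectors that dominate some risk vector form a convex set. If this set missed $(R+\delta,\dots,R+\delta)$, a separating hyperplane would give a prior under which every estimator has average risk at least $R+\delta$.

Now let $p^1,p^2,\dots$ be $L_1$-dense in $\mathcal P$. Choose estimators $q^j$ with risk at most $R+1/j$ at $p^1,\dots,p^j$. Komlós' theorem [15] states that an $L_1$-bounded sequence on a probability space has a subsequence whose Cesàro means converge almost everywhere. Apply it to $q^j(x;S)/g(x)$ under $g^{\otimes(N+1)}$, where $g$ is a strictly positive probability density.

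By convexity and Fatou's lemma, the limit yields an estimator with risk at most $R$ at every $p^j$. The risk of an estimator is $(N+1)$-Lipschitz in $p$, so the bound extends to all of $\mathcal P$.

From now on, $p$ is drawn from a fixed finitely supported prior, and the samples are drawn independently from $p$. Let $\mathcal F_k$ be generated by the first $kn$ samples. For an observation $x$ and a level $z>0$, define

$$F_k(x,z):=\Pr\big(p(x)>z\mid\mathcal F_k\big),\qquad \sigma_k:=F_k(1-F_k).$$

For fixed $(x,z)$, the sequence $F_k$ is a martingale. By concavity, $\sigma_k$ is a supermartingale.

### B. Two Posterior Draws as a Classification Problem

Fix $k<T$. Draw $p'$ from the posterior given $\mathcal F_k$, conditionally independently of $p$ and of all later samples. Let class 1 have density $p$, with the next $n$ samples as $S_1$. Let class 2 have density $p'$, with $n$ new samples as $S_2$. Both densities belong to $\mathcal P$, and given $(p,p')$ the training data have the distribution required in the definition of $\Delta_n$.

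The mismatch of any rule $\hat c$ is

$$\begin{aligned}
\Delta&=\frac12\int\Big[(p'-p)_+\,\mathbf 1\{\hat c=1\}+(p-p')_+\,\mathbf 1\{\hat c=2\}\Big]dx\\
&=\frac12\iint\Big[\mathbf 1\{p\le z<p',\ \hat c=1\}+\mathbf 1\{p'\le z<p,\ \hat c=2\}\Big]dz\,dx .
\end{aligned}$$

Condition on $\mathcal F_k$, $S_1$, $S_2$ and the seed of the rule. This fixes $\hat c$, and it leaves $p$ and $p'$ independent. They exceed $z$ at $x$ with probabilities $F:=F_{k+1}$ and $F'$, where $F'$ is a conditionally independent copy of $F$ given $\mathcal F_k$.

Whichever class is chosen at $x$, the conditional expectation of the last integrand is therefore at least

$$\mu:=\min\{F(1-F'),\ F'(1-F)\}.$$

Put $\rho_k:=\mathbb E[\mu\mid\mathcal F_k]$. The worst case over pairs of densities is at least the average over $(p,p')$. Hence

$$\iint\mathbb E\rho_k\,dz\,dx\le2\Delta_n\qquad\text{for every }k<T. \tag{5}$$

### C. Contraction at a Single Level

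Fix $(x,z)$, and let $\bar\mu:=\max\{F(1-F'),F'(1-F)\}$. Conditional independence gives

$$\mathbb E[\mu+\bar\mu\mid\mathcal F_k]=2\sigma_k .$$

Thus $\theta_k:=\rho_k/\sigma_k$ lies in $[0,1]$. We set $\theta_k:=1$ if $\sigma_k=0$.

The product $\mu\bar\mu$ equals $F(1-F)\cdot F'(1-F')$. Conditional independence and the Cauchy–Schwarz inequality therefore give

$$\begin{aligned}
\big(\mathbb E[\sqrt{\sigma_{k+1}}\mid\mathcal F_k]\big)^2
&=\mathbb E\big[\sqrt{\mu\bar\mu}\mid\mathcal F_k\big]\\
&\le\sqrt{\rho_k(2\sigma_k-\rho_k)}=\sigma_k\sqrt{\theta_k(2-\theta_k)} .
\end{aligned}$$

The function $\theta\mapsto\frac14\log(\theta(2-\theta))$ is concave, and its slope $s$ at $\lambda$ is positive. Bound it by its tangent at $\lambda$, and write $\gamma:=(\lambda(2-\lambda))^{1/4}$. Then

$$\mathbb E[\sqrt{\sigma_{k+1}}\mid\mathcal F_k]\le\gamma\,e^{s(\theta_k-\lambda)}\sqrt{\sigma_k}.$$

Let $\bar\theta:=\frac1T\sum_{k<T}\theta_k$. Since $\theta_k$ is $\mathcal F_k$-measurable, iterated conditioning yields

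$$\mathbb E\big[\sqrt{\sigma_T}\,e^{-sT(\bar\theta-\lambda)}\big]\le\gamma^T\sqrt{\sigma_0}.$$

The exponential is at least 1 on the event $\bar\theta<\lambda$. Also $\sigma_T\le\frac12\sqrt{\sigma_T}$. Consequently

$$\mathbb E\big[\sigma_T\,\mathbf 1\{\bar\theta<\lambda\}\big]\le\tfrac12\gamma^T\sqrt{\sigma_0}. \tag{6}$$

On the complementary event we use the supermartingale property, which gives $\mathbb E[\sigma_T\theta_k]\le\mathbb E[\sigma_k\theta_k]=\mathbb E\rho_k$. Therefore

$$\mathbb E\big[\sigma_T\,\mathbf 1\{\bar\theta\ge\lambda\}\big]\le\frac{\mathbb E[\sigma_T\bar\theta]}{\lambda}\le\frac1{\lambda T}\sum_{k<T}\mathbb E\rho_k . \tag{7}$$

### D. Upper Bound for the Variational Distance

Take the posterior mean $q:=\mathbb E[p\mid\mathcal F_T]$, and let $p''$ be a conditionally independent posterior draw given $\mathcal F_T$. Jensen's inequality and the decomposition into level sets give

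$$\mathbb E\|q-p\|\le\mathbb E\|p''-p\|=2\iint\mathbb E\sigma_T\,dz\,dx .$$

Split this integral at $\Omega:=\{(x,z):0<z<G(x)\}$. Outside $\Omega$ we use $\sigma_T\le F_T$ and obtain

$$2\iint_{\Omega^c}\mathbb E\sigma_T\le2\,\mathbb E\int(p-G)_+\,dx\le2\tau .$$

The set $\Omega$ has measure at most $B$, and $\iint F_0\,dz\,dx=1$. So $\iint_\Omega\sqrt{\sigma_0}\le\sqrt B$ by the Cauchy–Schwarz inequality. Adding (6) and (7), integrating, and using (5), we get

$$2\iint_{\Omega}\mathbb E\sigma_T\le\frac{4\Delta_n}{\lambda}+\sqrt B\,\gamma^T .$$

The average risk of $q$ is thus at most $R$, as required in Sec. III-A. ∎

## IV. Tightness for All Class-Wise Rules

A lower bound for density estimation would not establish tightness, since poor density estimates can still classify well. The next theorem applies directly to all rules of the form (2).

**Theorem 2:** Let $a\ge1$, $0<\varepsilon\le1/(16a)$, $n\ge1/\varepsilon$, $B\ge2$ and $B/\varepsilon\ge(64a)^{12}$. Then there is a finite family $\mathcal P$ on a finite alphabet with the following properties:

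1. $\mathcal P$ has a $(B,0)$-envelope, and $\Delta_n\le\varepsilon$.
2. Every class-wise rule with
$$N\le\frac{n\,\log(B/\varepsilon)}{64\,\log^2(128a)} \tag{8}$$
samples per class has $\mathbb E\Delta\ge a\varepsilon$ for some $p_1,p_2\in\mathcal P$.

For $a=10$, (4) and (8) agree up to an absolute constant, simultaneously in $n$, $B$ and $\varepsilon$. We have not optimized the constants.

*Proof:* The construction combines two devices. The first is a key that is split between the classes, so that the label becomes an exclusive-or. This idea is due to Long, Servedio and Simon [8]. It does not suffice here, because the joint learner must also handle pairs of densities whose keys do not fit together.

For those pairs we use the symmetric matrices of Blom's key distribution scheme [16]. One sample then recognizes further samples from the same matrix, while many samples still leave the key hidden.

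### A. The Family

Let $\mathbb F$ be a field of characteristic two whose size $Q$ satisfies $32a\le Q<64a$. Put

$$w:=16a\varepsilon,\qquad m:=\Big\lfloor\frac{nw}{2\log(128a)}\Big\rfloor,\qquad D:=\Big\lfloor\log_Q\frac{B-1}{w}\Big\rfloor-1 .$$

The assumptions give $w\le1$ and $m\ge1$, hence $m\ge nw/(4\log(128a))$. Since $(B-1)/w\ge B/(Q\varepsilon)$, they also give

$$D-3\ \ge\ \log_Q(B/\varepsilon)-6\ \ge\ \tfrac12\log_Q(B/\varepsilon)\ \ge\ 6 .$$

Therefore (8) implies

$$Nw/m\le(D-3)/8 . \tag{9}$$

A member of $\mathcal P$ is specified by $m$ *blocks*. Each block has its own symmetric matrix $\Xi\in\mathbb F^{D\times D}$ and index $\iota\in\{1,2\}$, and all choices are allowed. Let $e_1,e_2$ be the first two unit vectors of $\mathbb F^D$.

With probability $1-w$, an observation is a blank symbol. Otherwise it names a uniformly chosen block and contains, with probability $1/2$ each, one of the following:

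- the *key* $(\iota,\ \Xi e_\iota)$;
- a *masked observation* $(u,\ \Xi u,\ \omega,\ y)$, where $u,\omega\in\mathbb F^D$ are independent and uniform, and
$$y=\omega^{\mathsf T}\Xi(e_1+e_2)+(\iota-1).$$

A block has at most $2Q^D$ possible keys and $Q^{3D+1}$ possible masked observations. Summing the largest probability of each symbol gives

$$\sum_x\max_{p\in\mathcal P}p(x)\le1+w\big(Q^D+\tfrac12Q^{D+1}\big)\le1+wQ^{D+1}\le B .$$

### B. A Jointly Trained Rule

Let the class densities be any two members of $\mathcal P$. The blank symbol has the same probability in both classes and causes no mismatch.

Fix a block, with parameters $(\Xi_c,\iota_c)$ in class $c$. Except with probability $4e^{-nw/(2m)}\le1/(32a)$, the training data contain a key and a masked observation from this block for each class. In the exceptional case, decide arbitrarily on the block. Otherwise, let $(u_c,\Xi_cu_c)$ be taken from the first masked observation of class $c$, and decide as follows.

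If the test observation is a key, choose class 1 exactly when it equals the key of class 1. This is a Bayes decision.

If the test observation is $(v,g,\omega,y)$, say that class $c$ *passes* when

$$u_c^{\mathsf T}g=v^{\mathsf T}\Xi_cu_c .$$

By symmetry of the matrices, the true class always passes. If only one class passes, choose it. If both pass and $\iota_1\ne\iota_2$, let $\kappa$ be the sum of the two key vectors, and choose the class with $\iota_c-1=y-\omega^{\mathsf T}\kappa$ if there is one. In all other cases decide arbitrarily.

There are three possibilities for the masked observations.

- If $\Xi_1\ne\Xi_2$, the wrong class $c$ passes only if $u_c^{\mathsf T}(\Xi_1-\Xi_2)v=0$. This has probability at most $2/Q$.
- If $\Xi_1=\Xi_2$ and $\iota_1\ne\iota_2$, then $\kappa=\Xi_1(e_1+e_2)$, and the decision is always correct.
- If $\Xi_1=\Xi_2$ and $\iota_1=\iota_2$, the densities agree on the block, and there is no mismatch.

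The mismatch on any set is at most the probability of an error on that set. Masked observations have total probability $w/2$. Hence

$$\Delta_n\le w\Big(\frac1{32a}+\frac1Q\Big)\le\frac w{16a}=\varepsilon .$$

### C. Lower Bound for Class-Wise Rules

Draw the matrices of the blocks independently and uniformly, and give both classes the same matrices. Let class $c$ have index $\iota=c$ in every block. Apart from the blank symbol, the two densities have disjoint supports. The mismatch of a rule is therefore at least its probability of an error on a masked observation.

Suppose that the test observation is masked. Condition on the following:

- the seed of the rule;
- the block and type of every training and test observation;
- all vectors $u$ and $\omega$;
- the matrices of all blocks other than the test block.

What remains random is the matrix $\Xi$ of the test block and the test label $c$. The pair $(\Xi,c)$ is uniformly distributed.

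Let $k$ be the number of masked training observations in the test block, counted over both classes. Call the conditioning *regular* if the following $2k+4$ vectors are linearly independent: $e_1$, $e_2$, and the vectors $u,\omega$ of these $k$ observations and of the test observation.

We have $\mathbb Ek=Nw/m$. By (9) and Markov's inequality, $2k+4\le D$ holds with probability at least $3/4$. Given such a $k$, the vectors are dependent with probability at most

$$\sum_{j=2}^{2k+3}Q^{j-D}\le\frac1{Q-1}\le\frac14 .$$

So the conditioning is regular with probability at least $1/2$.

In the regular case, choose vectors $\psi_1,\psi_2,\varphi$ dual to $e_1$, $e_2$ and the test vector $\omega$, respectively. That is, each has product 1 with its own vector and product 0 with the other $2k+3$ vectors. Define the symmetric matrices

$$E_i:=\varphi\psi_i^{\mathsf T}+\psi_i\varphi^{\mathsf T},\qquad i=1,2 .$$

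They annihilate all vectors $u$ in the list, and they satisfy $E_ie_i=\varphi$ and $E_ie_{3-i}=0$.

Let $\Gamma_i$ add $E_i$ to $\Xi$ and swap the test label. Its effects are as follows.

- Every product $\Xi u$ that is observed stays the same.
- Every training value $y$ stays the same, since $\omega^{\mathsf T}\varphi=0$ for the training vectors.
- The test value $y$ stays the same. Its mask changes by $\omega^{\mathsf T}\varphi=1$, its label term changes by 1, and the characteristic is two.
- The key of class $3-i$ stays the same.

Thus $\Gamma_i$ can change $S_i$, but neither $S_{3-i}$ nor the test observation.

The maps $\Gamma_1,\Gamma_2$ are commuting involutions, and they partition the pairs $(\Xi,c)$ into orbits of size four. Index an orbit by $(i,j)\in\{0,1\}^2$, according to whether $\Gamma_1$ and $\Gamma_2$ are applied. On this orbit, class 1 has a score $\alpha_i$ and class 2 has a score $\beta_j$. The true label depends only on the parity of $i+j$, and differs between the two parities.

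Suppose that all four decisions are correct, and that ties go to class 1. The two points with label 1 give $\alpha_0+\alpha_1\ge\beta_0+\beta_1$. The two points with label 2 give $\alpha_0+\alpha_1<\beta_0+\beta_1$. This is a contradiction, and the other tie order is symmetric.

At least one decision in each orbit is therefore wrong. Averaged over the matrices,

$$\mathbb E\Delta\ge\frac w2\cdot\frac12\cdot\frac14=a\varepsilon .$$

Some pair of densities attains at least this average. ∎

## V. Exemplary Families

Throughout this section, $0<\varepsilon<1$ and $n\ge1$ satisfy $\Delta_n\le\varepsilon$, unless stated otherwise.

### A. Discrete Sequences

On a finite alphabet, $G=1$ gives $B=|\mathcal X|$ and $\tau=0$. For any family on $\{0,1\}^d$, including hidden Markov models and Bayesian networks, class-wise training therefore reaches mismatch $9\varepsilon$ with

$$N=O\big(n\,(d+\log(1/\varepsilon))\big).$$

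Conversely, fix $\varepsilon\le1/160$, and apply Theorem 2 with $a=10$, $n=\lceil1/\varepsilon\rceil$ and $B=2^{d/4}$. The alphabet has at most $1+2m(B/w)^3$ symbols, where $m$ and $w$ do not depend on $d$. For large $d$ it fits into $\{0,1\}^d$. Joint training then needs a number of samples independent of $d$, whereas class-wise training needs $\Omega(d)$.

### B. Bounded f-Divergence

Let $f\ge0$ be convex with $f(1)=0$. Suppose that all $p\in\mathcal P$ are absolutely continuous with respect to a density $\nu$ and satisfy $\int\nu f(p/\nu)\,dx\le r$.

For $u\ge L>1$, convexity gives $f(u)\ge(u-L)f(L)/(L-1)$. If $f(L)>0$, then $G=L\nu$ is an envelope with

$$B=L,\qquad \tau=\frac{r\,(L-1)}{f(L)} .$$

We obtain $\tau\le\varepsilon$, and hence mismatch $11\varepsilon$, in these two cases:

- For $f(u)=(u-1)^2$, take $B=1+r/\varepsilon$.
- For the Kullback–Leibler divergence, with $f(u)=u\log u-u+1$, take $\log B=1+r/\varepsilon$.

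### C. Gaussian Mixtures

Let $\mathcal P$ be any family of Gaussian mixtures with identity covariances and component means of norm at most $b$. By convexity, their $\chi^2$-divergence from the standard Gaussian is at most $e^{b^2}-1$. By Sec. V-B, class-wise training reaches mismatch $11\varepsilon$ with

$$N\le n\,\big\lceil14\,\big(b^2+2\log(1/\varepsilon)\big)\big\rceil .$$

The factor depends neither on the dimension nor on the number of components.

### D. Rates of Convergence

Let $\mathcal P$ have a $(B,0)$-envelope, and suppose $\Delta_n=O(n^{-\alpha})$ with $\alpha>0$. By (4), density estimation and class-wise training both attain the rate

$$O\big((\log N/N)^{\alpha}\big).$$

No training method can therefore improve on the minimax exponent of class-wise training.

### E. True Densities Outside the Family

Let $\mathcal P$ have a $(B,0)$-envelope, and let $N$ be given by (4). Take $M$ members of $\mathcal P$ at mutual distance at least $40\varepsilon$.

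By Markov's inequality, the estimator of Theorem 1 identifies the true one among them with error probability at most $9/20$. Each sample carries at most $\log B$ nats, since every member is at most $B$ times the normalized envelope. Fano's inequality gives

$$\log M\le2N\log B+2\log2 . \tag{10}$$

A maximal separated set is also a $40\varepsilon$-cover of $\mathcal P$.

The minimum distance estimate [17, Chs. 6–7] selects among $M$ densities from $N'$ samples of an arbitrary density $p$. Its expected error is at most three times that of the best candidate, plus $O(\sqrt{\log(2M)/N'})$. Apply it to each class, using the cover and $N'=O((1+N\log B)/\varepsilon^2)$ samples. By (1), for arbitrary true class densities $p_c$ and known priors,

$$\mathbb E\Delta\le3\sum_c pr(c)\inf_{p\in\mathcal P}\|p_c-p\|+O(\varepsilon).$$

The same two steps give a characterization. For a family with a $(B,0)$-envelope, $\Delta_n\to0$ if and only if the family is totally bounded in variational distance.

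### F. The Constant Four

For $t\in\mathbb F_2^d$, let $p_t$ be uniform on the graph $\{(u,t^{\mathsf T}u):u\in\mathbb F_2^d\}$. This family has a $(2,0)$-envelope. Distinct members have distance 1, so random guessing shows that $\Delta_n\le1/4$ for all $n$.

Now draw $t$ uniformly. If $u$ is outside the span of the $N$ observed vectors, then $p_t(u,y)$ equals $0$ or $2^{-d}$ with equal posterior probability. Every estimator therefore has worst-case risk at least $1-2^{N-d}$.

Letting $d\to\infty$ shows that the factor $4/\lambda$ in (3) cannot be replaced by a constant below 4. This remains so for any sample size that depends only on $n$, $B$ and the permitted additive error.

## VI. Conclusion

When class densities range independently over a family with envelope mass $B$, the ability to classify already implies the ability to estimate the densities. Up to a constant factor in the accuracy $\varepsilon$, the worst-case sample cost of training the classes separately is a factor of order $\log(B/\varepsilon)$. The upper bound holds for every such family, and the lower bound holds against every class-wise rule.

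The estimator in Theorem 1 comes from a minimax argument. We do not claim that it is efficiently computable, or that maximum likelihood attains the bound. The family in Theorem 2 is algebraic, and for a particular family used in practice the cost may be smaller.
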